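\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{color}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\new}[1]{\textcolor{blue}{#1}}

\begin{document}

\title{From $(\log\log K)^H$ to $\log K$:\\ The Switching Cost of Bellman-Complete Linear Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiao, Yin and Wang (2023) learn linear Bellman-complete MDPs with $\widetilde O(\sqrt K)$ regret and $O(dH\log K)$ policy switches, where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes. In bandits and tabular MDPs, the factor $\log K$ can be reduced to $\log\log K$. We determine how far it can be reduced when completeness holds for a given bounded set of parameters, which is all that their algorithm needs. For every fixed horizon, the optimal switching cost is $\Theta(d(\log\log K)^H)$. For $H\ge(\log K)^{\epsilon}$, the optimal cost of regret $C\sqrt K$ is $\Theta(dH\log K/\log C)$ over a wide range of $C$, and their algorithm attains it after a change of threshold. The transition occurs at $H\asymp\log\log K$. All lower bounds come from one construction, with a fixed initial state and deterministic transitions. In logarithmic dimension, the rate $(\log\log K)^H$ is optimal for randomized policies as well.
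\end{abstract}

\tableofcontents

\section{Introduction}
When each new policy has to be reviewed before it is released, the number of releases can matter as much as the amount of data. The \emph{switching cost} \citep{bai} counts these releases. For $\widetilde O(\sqrt K)$ regret over $K$ episodes, it grows as $\log\log K$ in stochastic bandits \citep{cesa,perchet} and in tabular Markov decision processes (MDPs) \citep{qiao22}.

With function approximation, the standard method is to switch whenever the determinant of a covariance matrix doubles. \citet{source} combined this rule with the ELEANOR algorithm of \citet{zanette}. They obtained $O(\sum_h d_h\log K)$ switches under linear Bellman completeness, where $d_h$ is the dimension of layer $h$, and proved a lower bound of $\Omega(\sum_h d_h)$. From a fixed initial state, the strongest lower bound we know of is $\Omega(dH\log\log K)$ \citep{qiaowang}. It is therefore tempting to regard the logarithm as an artifact of doubling.

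We show that the logarithm is essentially necessary in the generality in which that algorithm works. The algorithm needs only bounded parameter sets $\Theta_h$ that are closed under Bellman backups. For such classes, layer $h$ can cost on the order of $d_h(\log\log K)^h$ switches, until this quantity saturates near $d_h\log K$.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
\textit{Result} & \textit{Setting} & \textit{Switching cost}\\
\hline
\citet{source} & Complete, $\Theta_h=\mathcal B_h$ & $O(dH\log K)$ and $\Omega(dH)$\\
\citet{qiaowang} & Linear MDP & $\Omega(dH\log\log K)$\\
\citet{ruan} & Bandit, adversarial contexts & $\Omega(d\log K/\log\log K)$\\
\hline
\new{Corollary \ref{cor:short}} & \new{Complete, $H$ fixed} & \new{$\Theta(d(\log\log K)^H)$}\\
\new{Corollary \ref{cor:long}} & \new{Complete, $H\ge(\log K)^\epsilon$} & \new{$\Theta(dH\log K/\log\log K)$}\\
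\new{Theorem \ref{thm:rand}}$^\dagger$ & \new{Complete, $H$ fixed, $d\asymp\log K$} & \new{$\Theta((\log\log K)^H)$}\\
\hline
\end{tabular}
\caption{Switching cost for regret $\sqrt K\,\mathrm{polylog}(K)$ when $d,H\le\mathrm{polylog}(K)$. New results are in \new{blue} and allow arbitrary bounded parameter sets $\Theta_h$. The set $\mathcal B_h$ consists of all parameters with values in $[-1,1]$. $\dagger$: randomized policies.}
\end{table}

\noindent\textbf{Our contributions.}
\begin{itemize}
\item We prove a lower bound on the switching cost that accounts for each layer separately (Theorem \ref{thm:main}). For long horizons it matches the algorithm of \citet{source}, run with a larger threshold, up to a constant factor (Corollary \ref{cor:long}).
\item For fixed horizons the lower bound is $\Omega(d(\log\log K)^H)$, so the bandit rate fails already with two layers of dimension three. A recursive elimination algorithm attains this rate, and needs only that $Q^\star$ is linear (Theorem \ref{thm:upper}).
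\item In dimension about $\log K$, randomizing the policies removes the factor $d$ but leaves the exponent $H$ unchanged (Theorem \ref{thm:rand}).
\end{itemize}

\noindent\textbf{Scope.} \citet{source} state their theorem for the particular sets $\Theta_h=\mathcal B_h$. Their guarantee holds for all bounded sets (Proposition \ref{prop:doubling}), and our hard instances use smaller, nonconvex sets. We claim no new lower bound for $\Theta_h=\mathcal B_h$. Our result shows that any improvement there beyond our rates must use more than boundedness and completeness. It also applies to every algorithm for general complete classes of low Bellman eluder dimension, an extension proposed in their conclusion.

\subsection{Related works}
Determinant-based switching is due to \citet{abbasi}. It gives $O(dH\log K)$ switches in linear MDPs \citep{gao21,wang21}, a count that recent variance-aware algorithms retain \citep{zhao26}. \citet{xiong} and \citet{zhao24} obtain polylogarithmic switching costs for general function classes. Other lower bounds concern the dependence of adaptivity on the horizon or the dimension \citep{huang,johnson,zhao24}.

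The closest lower bound is that of \citet{ruan}, where an adversary presents contexts that depend on successively finer digits of the unknown parameter. We borrow this idea. The same paper shows that $O(\log\log K)$ batches suffice for stochastic contexts, and a fixed MDP has no adversary to choose the order of its states. In our construction, the learner's own progress produces the order. We also use the doubly exponential sequence of gaps familiar from batched bandits \citep{perchet,gao19}.

\section{Problem setup}
\noindent\textbf{Notations.} We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm, and $c_1,c_2$ for sufficiently large absolute constants. Given dimensions $d_1,\dots,d_H$, a number of episodes $K\ge4$ and a regret coefficient $C\ge1$, let
\[
D=\sum_{h=1}^H d_h,\qquad d=\max_h d_h,\qquad J=\lceil\log\log K\rceil,\qquad Y=CD\log K,\qquad L=\frac{\log K}{\log Y}.
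\]

\noindent\textbf{Markov Decision Processes.} An MDP has $H$ layers and a fixed initial state $s_1$. Each layer has finite, but arbitrarily large, sets of states and actions. Rewards are nonnegative and sum to at most $1$ in each episode. We use the usual value functions $V_h^\pi,V_h^\star,Q_h^\star$, and the Bellman operator
\[
(\mathcal T_hQ)(s,a)=\E\big[r_h+\max_{a'}Q(s_{h+1},a')\mid s_h=s,\ a_h=a\big].
\]

\noindent\textbf{Regret and switching cost.} Before episode $k$, a possibly randomized algorithm selects a policy $\pi_k$ using all earlier trajectories. Its regret is $\sum_{k\le K}(V_1^\star-V_1^{\pi_k})(s_1)$, and its switching cost is the number of $k<K$ with $\pi_k\ne\pi_{k+1}$. A \emph{deployment} is a maximal block of consecutive episodes with the same policy. Outside Section \ref{sec:rand}, policies are deterministic and Markov, as in the algorithms and the lower bound proof of \citet{source}.

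\subsection{Bellman-complete linear classes}
\begin{definition}\label{def:complete}
A \emph{linear class} consists of known features $\phi_h(s,a)\in\R^{d_h}$ and known nonempty compact sets $\Theta_h\subset\R^{d_h}$. We require $\|\phi_h\|\le1$, and for every $\theta\in\Theta_h$ we require $\|\theta\|\le\sqrt{d_h}$ and $|\phi_h^\top\theta|\le1$. Layer $H+1$ carries only the zero function. An MDP is \emph{complete} for the class if, for each $h$ and $\theta'\in\Theta_{h+1}$, some $\theta\in\Theta_h$ satisfies $\mathcal T_h(\phi_{h+1}^\top\theta')=\phi_h^\top\theta$.
\end{definition}

This is zero inherent Bellman error relative to the sets $\Theta_h$, or equivalently the completeness assumption of \citet{jin} for a class of linear functions. It implies that $Q_h^\star=\phi_h^\top\theta_h^\star$ for some $\theta_h^\star\in\Theta_h$.

Let $N^\star(C)$ be the least $N$ with the following property: every linear class of the given dimensions has an algorithm that, on each complete MDP, has expected regret at most $C\sqrt K$ and switching cost at most $N$.

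\section{Main algorithm}
We first give the algorithm that matches our lower bound at short horizons.

A \emph{prefix} $\omega$ for layer $h$ specifies deterministic decision rules for layers $1,\dots,h-1$. Appending a rule $\psi$ gives the prefix $\omega\psi$. Let $\Pi_h$ contain one greedy rule for each point of a $1/K$-net of the ball of radius $\sqrt d$ in $\R^{d_h}$, so that $|\Pi_h|\le(3K\sqrt d)^d$. For $0\le i\le J$ and $1\le h\le H+1$, set
\begin{align*}
T&=\sum_{t=1}^H2^t\binom{J+t-1}{t}, & \iota^2&=\ln\big(2dTK(3K\sqrt d)^d\big),\\
B_i&=\lceil K^{1-2^{-i}}\rceil, & \varepsilon_{h,i}&=(21d)^{H+1-h}\,\iota/\sqrt{B_i}.
\end{align*}
The learner calls \textsc{Extend}$(1,\{\text{empty prefix}\},J)$ and then plays the returned policy. It stops as soon as $K$ episodes have been used.

\begin{algorithm}[h]
\caption{\textsc{Extend}$(h,\mathcal P,j)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: layer $h$, a set $\mathcal P$ of at most $d$ prefixes for layer $h$, number of rounds $j$.
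\STATE If $h=H+1$, return the policies in $\mathcal P$.
\STATE For each $\omega\in\mathcal P$, set $\mathcal R_\omega=\Pi_h$ and let $\pi_\omega$ be any policy extending $\omega$.
\FOR{$i=1,\dots,j$}
\STATE Run each $\pi_\omega$ for $B_i$ episodes. For $\psi\in\mathcal R_\omega$, let $\widehat x(\omega\psi)$ be the average of $\phi_h(s_h,\psi(s_h))$ over the episodes of $\pi_\omega$.
\STATE Among all these prefixes $\omega\psi$, choose a set $\mathcal Q$ of at most $d$ such that every $\widehat x(\omega\psi)$ equals $\sum_{b\in\mathcal Q}\eta_b(\omega\psi)\widehat x(b)$ with $|\eta_b(\omega\psi)|\le1$ (Lemma \ref{lem:spanner}).
\STATE Call \textsc{Extend}$(h+1,\mathcal Q,i)$. Run the policy returned for each $b\in\mathcal Q$ for $B_i$ episodes, and let $y_b$ be the average of $\sum_{t\ge h}r_t$.
\STATE Set $\widehat y(\omega\psi)=\sum_b\eta_b(\omega\psi)y_b$, and let $\psi_\omega$ maximize it over $\mathcal R_\omega$. Delete from $\mathcal R_\omega$ every $\psi$ with $\widehat y(\omega\psi)<\widehat y(\omega\psi_\omega)-8d\,\varepsilon_{h+1,i}$.
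\STATE Set $(\pi_\omega)_{\omega\in\mathcal P}=\textsc{Extend}(h+1,\{\omega\psi_\omega:\omega\in\mathcal P\},i)$.
\ENDFOR
\STATE Return $(\pi_\omega)_{\omega\in\mathcal P}$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Algorithmic design.} Each layer runs elimination on the usual grid for batched bandits. It represents a rule by its mean feature, as in \citet{hanna}, and explores with a barycentric spanner \citep{awerbuch}. Rules are evaluated by first learning the later layers, a form of recursion used by \citet{krishnamurthy} and \citet{du}. Every round restarts the learning of all later layers. This looks wasteful, but the lower bound shows that it cannot be avoided.

\noindent\textbf{Computational efficiency.} The algorithm enumerates a net, and we make no claim about its running time.

\section{Main results}
\begin{theorem}[Main theorem]\label{thm:main}
Suppose $d_h\ge3$ for all $h$. Let $m\ge1$ and $1\le H_0\le H$ be integers, define
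\[
n_h=\binom{m-1+\min\{h,H_0\}}{m-1},
\]
and assume that
\begin{equation}\label{eq:budget}
192\cdot4^m\,n_H\le L.
\end{equation}
There are a linear class and a finite family of complete MDPs with deterministic transitions such that the following holds. If an algorithm has expected regret at most $C\sqrt K$ on every member of the family, then on some member, with probability at least $0.99$, its switching cost is at least
\[
\frac1{48}\sum_{h=1}^Hd_h\,n_h .
\]
\end{theorem}

We compare this with two upper bounds.

\begin{theorem}[Recursive elimination]\label{thm:upper}
Suppose only that $Q_h^\star=\phi_h^\top\theta_h^\star$ with $\|\phi_h\|\le1$ and $\|\theta_h^\star\|\le\sqrt d$ for all $h$. The learner of Section 3 has expected regret at most $(c_1dJ)^{H+3}\sqrt{K\log K}$, and switching cost at most $dT\le d\,2^H\binom{J+H}{H}$.
\end{theorem}

The second bound is the theorem of \citet{source} at zero inherent Bellman error, with general parameter sets and a general threshold. The argument is theirs.

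\begin{proposition}[Determinant switching]\label{prop:doubling}
Let $K\ge D$ and $\rho\ge2$. Run ELEANOR-LowSwitching with $\Theta_h$ in place of $\mathcal B_h$, and update when a determinant has grown by a factor $\rho$. On every complete MDP, the expected regret is $O(D\sqrt{\rho K}\log K)$ and the switching cost is at most $D\log(1+K)/\log\rho$.
\end{proposition}

\noindent\textbf{Short horizons.} The first upper bound is tight up to the constant in the base.

\begin{corollary}\label{cor:short}
Let $d_h=d\ge3$ for all $h$, let $H\le J/10$, and let $K$ exceed an absolute constant. If $C\ge(c_1dJ)^{H+3}\sqrt{\log K}$ and $\log Y\le\sqrt{\log K}$, then
\[
\frac d{48}\Big(\frac{J}{10H}\Big)^H\le N^\star(C)\le d\Big(\frac{6J}{H}\Big)^H .
\]
\end{corollary}

For fixed $d$ and $H$, the conditions hold for all large $K$ when $C=(\log K)^a$ with $a\ge1$. The optimal cost is then $\Theta(d(\log\log K)^H)$, with constants that depend only on $H$.

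\noindent\textbf{Long horizons.} The second upper bound is tight up to a constant factor.

\begin{corollary}\label{cor:long}
Fix $\epsilon>0$. Let $d_h=d\ge3$ for all $h$, let $H\ge(\log K)^\epsilon$, and let $L$ exceed a constant depending on $\epsilon$. Then $N^\star(C)=\Omega_\epsilon(dHL)$. If also $C\ge c_2(D\log K)^2$, then
\[
N^\star(C)=\Theta_\epsilon\Big(\frac{dH\log K}{\log C}\Big).
\]
\end{corollary}

In this regime, at regret $\mathrm{poly}(d,H,\log K)\sqrt K$, the bound $O(dH\log K)$ can be improved by a factor of order $\log(dH\log K)$ and no further.

\noindent\textbf{The transition.} The two regimes meet at horizons of order $\log\log K$.

\begin{corollary}\label{cor:transition}
Fix $d_h=d\ge3$, take $C=2^{J^2}=K^{o(1)}$, and let $K\to\infty$ with $H\le\log K$. If $H/J\to0$, then $N^\star(C)\le(\log K)^{o(1)}$. If $H/J\to\infty$, then $N^\star(C)=H(\log K)^{1-o(1)}$.
\end{corollary}

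These are statements about growth rates. We have not optimized the constants, and \eqref{eq:budget} requires very large $K$.

\section{Proof sketch}
Complete proofs are in the Appendix.

\subsection{Upper bounds}
A policy run in round $i$ of any call uses only rules that have survived at least $i-1$ rounds. Up to factors depending on $d$, $H$ and $\log K$, it is $B_{i-1}^{-1/2}$-optimal, so its $B_i$ episodes cost $O(\sqrt K)$ regret. The round indices along a chain of recursive calls are nonincreasing. There are $\binom{J+h-1}{h}$ such sequences of length $h$, which explains the count $T$.

\subsection{Lower bound}
We force every learner through the same nonincreasing sequences. Each layer hides a vector whose digits we call \emph{keys}, and an action guesses all the keys of its layer. A state owns a few keys, of levels $1,2,\dots$. Missing a key of level $j$ there costs about $\Delta_j$, where $\Delta_1\gg\Delta_2\gg\cdots$. Matching the first $c$ keys leads to a state of the next layer that owns $c$ new keys.

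\noindent\textbf{Completeness.} For every parameter in the class, all states of a layer have the same maximal value. Completeness therefore holds whatever the transitions are.

\noindent\textbf{Keys cannot be learned early.} The keys of a new state are digits too fine to affect rewards noticeably at earlier states. In addition, while \emph{any} layer misses a key of level $j-1$, the regret budget allows only about $C\sqrt K/\Delta_{j-1}$ episodes. This is far fewer than the $\Delta_j^{-2}$ episodes needed to learn a key of level $j$.

\noindent\textbf{Counting.} Each success in one layer thus obliges the learner to solve the later layers again before it can continue. For $H=m=2$, the numbers of matched keys must pass through $00,10,11,20,21,22$ in this order. A key has $d_h-2$ coordinates, and a deployment reveals one number of limited precision about it. Hence each step costs $\Omega(d_h)$ switches. Condition \eqref{eq:budget} ensures that all the digits of a layer fit within the precision $K^{-1/2}$.

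\section{Extension to randomized policies}\label{sec:rand}
A \emph{randomized policy} is a distribution over deterministic policies. One is drawn afresh in each episode, and the learner sees the draw. This includes stochastic Markov policies. A switch is now a change of distribution.

\begin{theorem}\label{thm:rand}
Allow randomized policies.
\begin{enumerate}
\item If $d_h\ge L+3$ for all $h$, then Theorem \ref{thm:main} holds with the lower bound $\sum_hn_h$.
\item The regret bound of Theorem \ref{thm:upper} is attainable with at most $T$ switches.
\end{enumerate}
\end{theorem}

Fix $H$, and take $d_h=\lceil\log K\rceil+3$ and $C=(\log K)^{H+5}$. With $m=\lceil J/10\rceil$ and $H_0=H$, the theorem shows that the optimal cost is $\Theta((\log\log K)^H)$. In tabular MDPs, by contrast, $O(H+\log\log K)$ batches suffice \citep{zhang}.

\section{Conclusion and future work}
For Bellman-complete linear classes, each additional layer multiplies the optimal switching cost by about $\log\log K$, until the cost approaches that of determinant switching. Our bounds do not determine the exact power of $\log K$ when $H$ is a constant multiple of $\log\log K$. The construction uses large action sets and nonconvex parameter sets, and it would be useful to know which geometric conditions on $\Theta_h$ exclude it.

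\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
\bibitem[Bai et al.(2019)]{bai} Y. Bai, T. Xie, N. Jiang, Y.-X. Wang. Provably efficient Q-learning with low switching cost. arXiv:1905.12849.
\bibitem[Cesa-Bianchi et al.(2013)]{cesa} N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
\bibitem[Du et al.(2019)]{du} S. Du, Y. Luo, R. Wang, H. Zhang. Provably efficient Q-learning with function approximation via distribution shift error checking oracle. NeurIPS, 2019.
\bibitem[Gao et al.(2019)]{gao19} Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
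\bibitem[Gao et al.(2021)]{gao21} M. Gao, T. Xie, S. Du, L. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494.
\bibitem[Hanna et al.(2023)]{hanna} O. Hanna, L. Yang, C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. COLT, 2023.
\bibitem[Huang et al.(2022)]{huang} J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.
\bibitem[Jin et al.(2021)]{jin} C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
\bibitem[Johnson et al.(2024)]{johnson} E. Johnson, C. Pike-Burke, P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. ICLR, 2024.
\bibitem[Krishnamurthy et al.(2016)]{krishnamurthy} A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
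\bibitem[Perchet et al.(2016)]{perchet} V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
\bibitem[Qiao and Wang(2022)]{qiaowang} D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. arXiv:2210.00701.
\bibitem[Qiao et al.(2022)]{qiao22} D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. arXiv:2202.06385.
\bibitem[Qiao et al.(2023)]{source} D. Qiao, M. Yin, Y.-X. Wang. Logarithmic switching cost in reinforcement learning beyond linear MDPs. arXiv:2302.12456.
\bibitem[Ruan et al.(2021)]{ruan} Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
\bibitem[Wang et al.(2021)]{wang21} T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. arXiv:2101.02195.
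\bibitem[Xiong et al.(2023)]{xiong} N. Xiong, Z. Wang, Z. Yang. A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
\bibitem[Zanette et al.(2020)]{zanette} A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
\bibitem[Zhang et al.(2022)]{zhang} Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. arXiv:2210.08238.
\bibitem[Zhao et al.(2024)]{zhao24} H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. NeurIPS, 2024.
\bibitem[Zhao et al.(2026)]{zhao26} Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}
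Put
\[
q_h=d_h-2,\qquad n=\sum_hn_h,\qquad N_0=\sum_hn_h\lceil q_h/16\rceil .
\]
Since $q_h\ge d_h/3$, it suffices to force $N_0$ switches. Condition \eqref{eq:budget} gives $768\,n_h\le L\le\log K$. Hence $Y\ge2304$, and each of $n$, $N_0$ and $HC$ is at most $Y$.

For levels $j=1,\dots,m$, define
\[
M_j=Y^{4^{m+1-j}},\qquad \Delta_j=M_j^{20}/\sqrt K,\qquad \Lambda=M_1^{48}.
\]
Then $M_{j-1}=M_j^4$ and $M_m=Y^4$. By \eqref{eq:budget},
\[
\Lambda^{n_H+1}\le Y^{96\cdot4^mn_H}\le Y^{L/2}=\sqrt K .
\]

\subsection{The construction}
\noindent\textbf{States and keys.} Let $m_h=m$ for $h\le H_0$, and $m_h=1$ otherwise. A state of layer $h\le H+1$ is a nonincreasing sequence $s=(o_1,\dots,o_{h-1})$ of integers with $0\le o_t\le m_t$. The initial state is the empty sequence. For $h\le H$, let $\kappa(s)=\min\{o_{h-1},m_h\}$, where $o_0=m$. The state $s$ owns the \emph{keys} $(s,1),\dots,(s,\kappa(s))$.

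The keys of layer $h$ are thus the states of layer $h+1$ whose entries are all positive, and there are $n_h$ of them. We number them $p=1,\dots,n_h$ in lexicographic order. Until the MDP is defined, we work in one layer and omit its index.

\noindent\textbf{Scales.} List the states that own a key in lexicographic order, and give the $u$-th the weight $\lambda_s=\Lambda^u/\sqrt K\le1/\Lambda$. The other states have weight $0$. For the key $p=(s,j)$, set
\[
\mu_p=M_j,\qquad \gamma_p=\Delta_j/\lambda_s,\qquad \beta_p=\prod_{l<p}\mu_l^{-3},\qquad \alpha_p=\gamma_p/\beta_p .
\]
In particular, $\alpha_1=\gamma_1=M_1^{-28}$. The ratio $\gamma_p/\gamma_{p+1}$ equals $\mu_p^{15}$ if the two keys have the same owner, and is at least $M_1^{28}$ otherwise. In both cases it is at least $\mu_p^8$. Therefore
\begin{equation}\label{eq:scales}
\alpha_{p+1}\le\alpha_p\mu_p^{-5},\qquad \gamma_p/\mu_p^2\text{ decreases in }p,\qquad \mu_p^2\beta_p/\alpha_p\text{ increases in }p .
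\end{equation}
Every tail sum of $(\alpha_p)$ or $(\beta_p)$ is at most twice its first term.

For a key $p=(s,j)$ with $p>1$, we also have
\begin{equation}\label{eq:mask}
\lambda_s\,\alpha_p^2\,\frac{\mu_{p-1}^2\beta_{p-1}}{\alpha_{p-1}}
=\frac{\Delta_j^2\,\mu_{p-1}^8}{\lambda_s\gamma_{p-1}}
\le\frac{Y^{-32}}{\sqrt K}.
\end{equation}
Indeed, if $j>1$, then $\lambda_s\gamma_{p-1}=\Delta_{j-1}$ and the middle expression is $M_j^{-8}/\sqrt K$. If $j=1$ and key $p-1$ has level $j'$, then $\lambda_s\gamma_{p-1}=\Lambda\Delta_{j'}$ and the middle expression is $M_1^{-8}M_{j'}^{-12}/\sqrt K$.

\noindent\textbf{Actions and losses.} Let $\mathcal X_p$ be a maximal $1/\mu_p$-separated subset of the unit ball of $\R^q$. Comparing volumes gives $|\mathcal X_p|\ge\mu_p^q$. The action set is $\mathcal A=\prod_p\mathcal X_p$. For $a,z\in\mathcal A$, let $w(z)=\sum_p\alpha_pz_p$ and
\[
F_p(a,z)=\beta_p\Big(2\Big\langle a_p,\ w(z)-\sum_{l<p}\alpha_la_l\Big\rangle-\alpha_p\|a_p\|^2\Big),
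\qquad g(a,z)=\sum_p\big(F_p(z,z)-F_p(a,z)\big).
\]

\begin{lemma}\label{lem:loss}
The function $g$ has the following properties.
\begin{enumerate}
\item $0\le g\le5\gamma_1$ and $g(z,z)=0$. If $a_p\ne z_p$, then $g(a,z)\ge\gamma_p/(2\mu_p^2)$.
\item Suppose that $z$ and $z'$ differ only at position $p$, that $r\le p$, and that $a_l=z_l$ for all $l<r$. Then $|g(a,z)-g(a,z')|\le16\beta_r\alpha_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $p$ be the first position where $a$ and $z$ differ. The summands of $g$ before $p$ vanish. Summand $p$ equals
\[
\gamma_p\|z_p-a_p\|^2+2\beta_p\Big\langle z_p-a_p,\ \sum_{l>p}\alpha_lz_l\Big\rangle ,
\]
and its second term is at most $8\gamma_p\mu_p^{-5}$ in absolute value.

For $i>p$, we have $\|w(z)-\sum_{l<i}\alpha_la_l\|\le4\alpha_p$, so $|F_i(a,z)|\le9\beta_i\alpha_p$. The same bound holds for $F_i(z,z)$. The summands after $p$ therefore total at most $36\gamma_p\mu_p^{-3}$ in absolute value. Hence
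\[
\big|g(a,z)-\gamma_p\|z_p-a_p\|^2\big|\le44\gamma_p\mu_p^{-3}\le\gamma_p/(2\mu_p^2).
\]
Since $1/\mu_p\le\|z_p-a_p\|\le2$, we get $\gamma_p/(2\mu_p^2)\le g(a,z)\le5\gamma_p$. The lower bound for later positions follows from \eqref{eq:scales}.

(2) The summands before $r$ vanish for both $z$ and $z'$. Let $i\ge r$, and replace $z$ by $z'$. Since $\|w(z)-w(z')\|\le2\alpha_p$, the term $F_i(a,z)$ changes by at most $4\beta_i\alpha_p$. The term
\[
F_i(z,z)=\beta_i\Big(\alpha_i\|z_i\|^2+2\Big\langle z_i,\sum_{l>i}\alpha_lz_l\Big\rangle\Big)
\]
changes by at most $4\beta_i\alpha_p$ if $i<p$, by at most $\beta_p(\alpha_p+8\alpha_{p+1})\le4\beta_p\alpha_p$ if $i=p$, and not at all if $i>p$. The total change is at most $8\alpha_p\sum_{i\ge r}\beta_i\le16\beta_r\alpha_p$.
\end{proof}

\noindent\textbf{The linear class.} Write $\sum_pF_p(a,z)=\langle u(a),w(z)\rangle-v(a)$, where $u(a)=2\sum_p\beta_pa_p$ and $v(a)$ does not depend on $z$. Let $f(z)=\sum_pF_p(z,z)$. Then $\|u\|\le4$, and each of $\|w\|$, $|v|$ and $|f|$ is at most $18\alpha_1\le1$. Define
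\[
\phi_h(s,a)=\frac1H\Big(\frac{H-h+1}{2}-\lambda_sv(a),\ \lambda_su(a),\ -\lambda_s\Big),
\qquad \theta_h(z)=\big(1,\ w(z),\ f(z)\big),
\]
and let $\Theta_h=\{\theta_h(z):z\in\mathcal A_h\}$. These vectors have dimension $q_h+2=d_h$. They satisfy $\|\phi_h\|\le\frac12+6/\Lambda\le1$, $\|\theta_h(z)\|\le\sqrt3$, and
\begin{equation}\label{eq:Q}
\phi_h(s,a)^\top\theta_h(z)=\frac{H-h+1}{2H}-\frac{\lambda_s\,g_h(a,z)}{H}.
\end{equation}
Since $0\le\lambda_sg_h\le1/4$, this is a linear class in the sense of Definition \ref{def:complete}.

\noindent\textbf{The MDPs.} There is one MDP for each $(z^1,\dots,z^H)\in\prod_h\mathcal A_h$. At a state $s$ of layer $h$, the action $a$ earns $1/H$ times an independent Bernoulli variable of mean $\frac12-\lambda_sg_h(a,z^h)$. The next state is $(s,o_h)$, where $o_h$ is the largest $c\in\{0,\dots,\kappa(s)\}$ such that $a$ agrees with $z^h$ on the keys $(s,1),\dots,(s,c)$.

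By Lemma \ref{lem:loss}, the maximum of \eqref{eq:Q} over $a$ is $(H-h+1)/(2H)$ for every $s$ and $z$. So the Bellman backup of every function of layer $h+1$ is $\phi_h^\top\theta_h(z^h)$, and the MDP is complete.

Define the \emph{loss} of an episode as $\ell=\sum_h\lambda_{s_h}g_h(a_h,z^h)$. The optimal value is $1/2$, so the regret assumption gives, on every MDP of the family,
\begin{equation}\label{eq:regret}
\E\sum_{k\le K}\ell_k\le HC\sqrt K\le Y\sqrt K .
\end{equation}

\noindent\textbf{Ranks.} List the states of layer $H+1$ lexicographically as $o^0<o^1<\dots<o^n$. For $i\ge1$, we have $o^i=(s,j,0,\dots,0)$ for a unique key $(s,j)$, which we call \emph{the key of rank $i$}. An episode has \emph{rank} $i$ if it ends at $o^i$.

\begin{lemma}\label{lem:order}
Let $(s,j)$ be the key of rank $i$, and let $h$ be its layer. Every episode of rank less than $i$ satisfies the following.
\begin{enumerate}
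\item $\ell\ge M_m^{18}/(2\sqrt K)$.
\item Either $s_h=s$ or $\lambda_{s_h}\le\lambda_s/\Lambda$.
\item If $s_h=s$, then $\ell\ge M_j^{18}/(2\sqrt K)$. If in addition the rank is less than $i-1$, then $j\ge2$ and $\ell\ge M_{j-1}^{18}/(2\sqrt K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the episode ends at $o$, and let $o'>o$ be a final state that first differs from $o$ at position $t$. Then $o_t<o'_t\le\kappa(s_t)$, so the action $a_t$ misses the key $(s_t,o_t+1)$. Lemma \ref{lem:loss} gives
\[
\ell\ge\frac{\Delta_{o_t+1}}{2M_{o_t+1}^2}\ge\frac{M_{o'_t}^{18}}{2\sqrt K}.
\]
Taking $o'=o^i$ proves (1). It also proves the first part of (3), because then $t=h$. For the second part, take $o'=o^{i-1}$. This sequence begins with $(s,j-1)$, so $t\ge h$ and $1\le o'_t\le j-1$. Finally, (2) holds because $s_h\le s$ in lexicographic order.
\end{proof}

\subsection{The cost of one key}
Draw the values of all keys independently and uniformly. Let $\tau_i$ be the first episode of rank at least $i$, or $\infty$ if there is none. Thus $\tau_0=1$. When $\tau_i\le K$, let $N_i$ be the number of $k\in[\tau_{i-1},\tau_i)$ with $\pi_k\ne\pi_{k+1}$. If the key of rank $i$ lies in layer $h$, put $\nu_i=\lceil q_h/16\rceil-1$.

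Let $E_i$ be the event that $\tau_i\le K$, episode $\tau_i$ has rank exactly $i$, this episode belongs to one of the first $N_0$ deployments, and $N_i\le\nu_i$.

\begin{lemma}\label{lem:key}
$\P(E_i)\le2Y^{-3}$ for every $1\le i\le n$.
\end{lemma}

\begin{proof}
Let $p=(s,j)$ be the key of rank $i$, let $h$ be its layer, and write $\nu=\nu_i$. Condition on the values of all other keys. The remaining value $x=z^h_p$ is uniform on $\mathcal X_p$. Write $g_x(a)=g_h(a,z^h)$, and fix a reference value $x_0\in\mathcal X_p$.

\textbf{Step 1: a simulation.} The \emph{blocked trajectory} of a policy is the sequence of states and actions obtained when the transition rule treats key $p$ as missed, whatever the action. It does not depend on $x$. We call coordinate $p$ of its action in layer $h$ the policy's \emph{guess}. If the policy has true rank less than $i$, its true and blocked trajectories coincide. If it has true rank exactly $i$, its guess is $x$.

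Let $\widetilde\tau$ be the first episode whose blocked trajectory has rank at least $i-1$. If $\widetilde\tau$ is finite, a deployment starts at $\widetilde\tau$. We call an episode \emph{informed} if it belongs to one of the first $\nu$ deployments from $\widetilde\tau$ onward.

For a blocked trajectory, let $r$ be the first position before $p$ at which $a_h$ and $z^h$ differ, and let $r=p$ if there is none. Set
\[
W=16\lambda_{s_h}\beta_r\alpha_p,\qquad G=M_j^{15}.
\]
Neither depends on $x$. By Lemma \ref{lem:loss}, the difference $\delta=\lambda_{s_h}(g_x(a_h)-g_{x_0}(a_h))$ satisfies $|\delta|\le W$.

The simulation feeds blocked trajectories to the algorithm. Rewards outside layer $h$ follow their true laws at the visited state-action pairs. In layer $h$, the Bernoulli mean is
\[
\tfrac12-\lambda_{s_h}g_{x_0}(a_h)-bW/G .
\]
Here $b=0$ if the episode is uninformed or $W=0$. Otherwise, $b$ is $\delta G/W$ rounded toward zero to an integer. The simulated mean lies between the true means for $x_0$ and $x$, hence in $[\frac14,\frac12]$. Its distance $e$ from the true mean for $x$ is at most $W$, and is at most $W/G$ in informed episodes.

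\textbf{Step 2: the simulation rarely guesses $x$.} Fix the algorithm's random seed and the uniform random variables used to generate the rewards. The simulated run then depends on $x$ only through one integer $b\in[-G,G]$ for each informed deployment. As $x$ varies, there are therefore at most
\[
(2G+1)^\nu\le M_j^{16\nu}\le M_j^{q_h-1}
\]
different runs. Each makes at most $N_0$ guesses in its first $N_0$ deployments. Since $|\mathcal X_p|\ge M_j^{q_h}$, the probability that one of these guesses equals $x$ is at most $N_0/M_j\le Y^{-3}$.

\textbf{Step 3: comparison with the true process.} Fix $x$. Let $\sigma$ be the first episode $k$ such that either $\pi_k$ has true rank at least $i$, or $k\ge\widetilde\tau$ and $k$ is uninformed. Put $\sigma=K+1$ if there is no such episode. Whether $\sigma=k$ is determined by $\pi_1,\dots,\pi_k$, so $\sigma$ is defined in both processes.

Consider the record consisting of all policies and observations before $\sigma$, together with $\pi_\sigma$ if $\sigma\le K$. Before $\sigma$, the two processes differ only in the reward law of layer $h$. We claim that every episode $k<\sigma$ satisfies
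\begin{equation}\label{eq:info}
e_k^2\le512\,Y^{-32}\Big(\frac{\ell_k}{\sqrt K}+\frac1K\Big).
\end{equation}
Such an episode has rank less than $i$, so Lemma \ref{lem:order} applies. In particular, $\lambda_{s_h}\le\lambda_s$. There are four cases.
\begin{itemize}
\item Suppose $r<p$. Lemma \ref{lem:loss} gives $\ell_k\ge\lambda_{s_h}\alpha_r\beta_r/(2\mu_r^2)$. By \eqref{eq:scales} and \eqref{eq:mask},
\[
W^2\le512\,\ell_k\,\lambda_s\alpha_p^2\,\frac{\mu_r^2\beta_r}{\alpha_r}\le512\,Y^{-32}\ell_k/\sqrt K .
\]
\item Suppose $r=p$ and $s_h\ne s$. Then $W\le16\Delta_j/\Lambda$, so $W^2\le256M_1^{-56}/K$.
\item Suppose $r=p$, $s_h=s$, and $k$ is uninformed. Then $k<\widetilde\tau$, so the rank is less than $i-1$ and $\ell_k\ge M_j^{72}/(2\sqrt K)$. Thus $W^2=256M_j^{40}/K\le512M_j^{-32}\ell_k/\sqrt K$.
\item Suppose $r=p$, $s_h=s$, and $k$ is informed. Then $\ell_k\ge M_j^{18}/(2\sqrt K)$. Thus $(W/G)^2=256M_j^{10}/K\le512M_j^{-8}\ell_k/\sqrt K$.
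\end{itemize}
Since every $M_j$ is at least $Y^4$, this proves \eqref{eq:info}.

The KL divergence between Bernoulli laws with means in $[\frac14,\frac12]$ is at most six times the squared difference of the means. By the chain rule, \eqref{eq:info} and \eqref{eq:regret}, the two laws of the record satisfy
\[
\mathrm{KL}(\text{true}\,\|\,\text{simulated})\le6\,\E_{\text{true}}\sum_{k<\sigma}e_k^2\le3072\,Y^{-32}(Y+1)\le Y^{-29}.
\]
By Pinsker's inequality, their total variation distance is at most $Y^{-14}$.

\textbf{Step 4: conclusion.} On $E_i$ we have $\sigma=\tau_i$. To see this, recall that true and blocked ranks agree before $\tau_i$. If $\tau_{i-1}=\tau_i$, then $\widetilde\tau\ge\tau_i$. Otherwise $\widetilde\tau=\tau_{i-1}$, and the episodes in $[\tau_{i-1},\tau_i)$ form $N_i\le\nu$ deployments, so they are all informed.

Hence $E_i$ implies that $\sigma\le K$, that $\pi_\sigma$ is among the first $N_0$ deployments, and that its guess is $x$. For fixed $x$, this event is determined by the record. Averaging over $x$ and using Steps 2 and 3 gives $\P(E_i)\le Y^{-3}+Y^{-14}$.
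\end{proof}

\subsection{Proof of the switching cost bound}
\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\tau_n>K$, then Lemma \ref{lem:order}(1) gives $\sum_k\ell_k\ge Y^{72}\sqrt K/2$. By \eqref{eq:regret} and Markov's inequality, this has probability at most $2Y^{-71}$. Since $n\le Y$, Lemma \ref{lem:key} shows that with probability at least $1-3Y^{-2}\ge0.99$, we have $\tau_n\le K$ and no $E_i$ occurs.

On this event, suppose that there are fewer than $N_0$ switches. Then every episode belongs to one of the first $N_0$ deployments. Episode $\tau_n$ has rank exactly $n$. If episode $\tau_i$ has rank exactly $i\ge1$, the failure of $E_i$ gives $N_i\ge\nu_i+1\ge1$. So $\tau_{i-1}<\tau_i$, and episode $\tau_{i-1}$ has rank exactly $i-1$.

By downward induction, the number of switches is at least $\sum_i(\nu_i+1)=N_0$, a contradiction. Thus there are at least $N_0$ switches with probability at least $0.99$ on average over the family, and hence on some member.
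\end{proof}

\section{Proofs of the upper bounds and corollaries}
\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}[Proof of the switching cost bound]
Call the episodes collected directly by one execution of line 5 or line 7 a \emph{batch}. Let $T_h(j)$ be the number of batches in a call at layer $h$ with $j$ rounds, including its recursive calls. Then $T_{H+1}=0$ and $T_h(j)=\sum_{i\le j}(2+2T_{h+1}(i))$. The identity $\sum_{i=1}^j\binom{i+t-1}{t}=\binom{j+t}{t+1}$ gives, by induction,
\[
T_h(j)=\sum_{t=1}^{H-h+1}2^t\binom{j+t-1}{t}.
\]
So $T_1(J)=T\le2^H\binom{J+H}{H}$. Each batch uses at most $d$ policies, and one final policy follows. There are at most $dT$ switches.
\end{proof}

\begin{proof}[Proof of the regret bound]
We analyze the procedure without truncation at $K$ episodes, which can only increase the regret on the good event below. For a prefix $\omega$ for layer $h$ and a rule $\psi$, define
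\[
U(\omega)=\E_\omega\Big[\sum_{t<h}r_t+V_h^\star(s_h)\Big],\qquad y(\omega\psi)=\E_\omega\big[Q_h^\star(s_h,\psi(s_h))\big].
\]
Then $U(\omega)-U(\omega\psi)=\E_\omega V_h^\star(s_h)-y(\omega\psi)$. By the choice of the net, this is at most $2/K$ for a best rule $\psi^\star_\omega\in\Pi_h$.

Write $\delta_i=\iota/\sqrt{B_i}=\varepsilon_{H+1,i}$. Conditionally on the earlier batches, each $\widehat x(\omega\psi)^\top\theta_h^\star$ and each $y_b$ is an average of $B_i$ independent variables in $[0,1]$. The former has mean $y(\omega\psi)$. There are at most $dT(3K\sqrt d)^d$ such averages. By Hoeffding's inequality, with probability at least $1-1/K$, each is within $\delta_i$ of its conditional mean. Assume this event.

We claim that after round $i$ of any call at layer $h$,
\begin{equation}\label{eq:induct}
U(\omega)-V_1^{\pi_\omega}(s_1)\le\varepsilon_{h,i}
\quad\text{and}\quad
U(\omega)-U(\omega\psi)\le\varepsilon_{h,i}\ \text{ for all }\psi\in\mathcal R_\omega .
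\end{equation}
Both bounds are trivial for $i=0$, and a call at layer $H+1$ returns policies with zero error. We use downward induction on $h$. By the claim for layer $h+1$, the mean of $y_b$ is within $\varepsilon_{h+1,i}$ of $y(b)$. Hence $|y_b-\widehat x(b)^\top\theta_h^\star|\le2\delta_i+\varepsilon_{h+1,i}$, and
\[
|\widehat y(\omega\psi)-y(\omega\psi)|\le\delta_i+d(2\delta_i+\varepsilon_{h+1,i})\le4d\,\varepsilon_{h+1,i}.
\]
Therefore $\psi^\star_\omega$ is never deleted, and every surviving rule satisfies
\[
U(\omega)-U(\omega\psi)\le16d\,\varepsilon_{h+1,i}+2/K\le20d\,\varepsilon_{h+1,i}.
\]
The call in line 9 adds at most $\varepsilon_{h+1,i}$. This proves \eqref{eq:induct}.

Now consider a policy run in round $i$ of a call at layer $h$. For each $t<h$, the enclosing call at layer $t$ is in some round $i_t\ge i$, and the policy's rule at layer $t$ survived the first $i_t-1$ rounds of that call. In line 5, the rest of the policy is controlled by the first bound in \eqref{eq:induct} for round $i-1$. In line 7, the rule at layer $h$ survived $i-1$ rounds, and the later layers lose at most $\varepsilon_{h+1,i}$.

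Telescoping $U$ along the policy shows that it is $(H+1)\varepsilon_{1,i-1}$-optimal. Since $B_i/\sqrt{B_{i-1}}\le2\sqrt K$, its $B_i$ episodes have regret at most
\[
R_0=2(H+1)(21d)^H\iota\sqrt K .
\]
Since $B_J\ge K/2$, the final policy also contributes at most $R_0$. The failure event contributes at most $1$ to the expected regret of the actual $K$ episodes. The total is at most $(dT+1)R_0+1$.

Finally, $T\le2(2J)^H$ and $\iota=O(d\sqrt{H\log K})$. So even the larger quantity $(d^2T+1)R_0+1$ is at most $(c_1dJ)^{H+3}\sqrt{K\log K}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:doubling}}
\begin{proof}
We follow \citet{zanette} and \citet{source}. Write $\phi_h^k=\phi_h(s_h^k,a_h^k)$ and $\Sigma_h^k=I+\sum_{l<k}\phi_h^l(\phi_h^l)^\top$. For $\theta'\in\Theta_{h+1}$, let $\mathsf T_h\theta'\in\Theta_h$ be a parameter of its Bellman backup, and let
\[
\widehat\theta_h^k(\theta')=(\Sigma_h^k)^{-1}\sum_{l<k}\phi_h^l\Big(r_h^l+\max_a\phi_{h+1}(s_{h+1}^l,a)^\top\theta'\Big).
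\]
Apply Lemma \ref{lem:linear}(1) to the regression noise for each point of a $1/K$-net of $\Theta_{h+1}$. Passing to the net changes each noise term by at most $2/K$, and regularization contributes at most $\sqrt{d_h}$. So with probability at least $1-1/K$, for all $k$, $h$ and $\theta'$,
\[
\|\widehat\theta_h^k(\theta')-\mathsf T_h\theta'\|_{\Sigma_h^k}\le b_h=O\big(\sqrt{(d_h+d_{h+1})\log K}\big),
\]
where $d_{H+1}=0$.

The algorithm updates in episode $1$, and again whenever some $\det\Sigma_h^k$ has grown by a factor $\rho$ since the last update. It then maximizes $\max_a\phi_1(s_1,a)^\top\theta_1$ over $\theta_h\in\Theta_h$, subject to $\|\theta_h-\widehat\theta_h^k(\theta_{h+1})\|_{\Sigma_h^k}\le b_h$ for all $h$, and acts greedily. If the program is infeasible, it acts arbitrarily.

On the event above, the iterated backups of zero are feasible, so the optimal value of the program is at least $V_1^\star(s_1)$. By Lemma \ref{lem:linear}(2), the parameters in use in episode $k$ have Bellman residual at most $2b_h\sqrt\rho\,\|\phi_h(s,a)\|_{(\Sigma_h^k)^{-1}}$ at every $(s,a)$. Summing the residuals along trajectories, and using Cauchy--Schwarz and Lemma \ref{lem:linear}(3), bounds the expected regret by
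\[
1+\sum_h2b_h\sqrt{2\rho Kd_h\ln(1+K)}=O(D\sqrt{\rho K}\log K).
\]
Each update after the first multiplies $\prod_h\det\Sigma_h^k$ by at least $\rho$. This product stays in $[1,(1+K)^D]$, which gives the switching bound.
\end{proof}

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary \ref{cor:short}]
Take $m=\lceil J/10\rceil$ and $H_0=H\le m$. Then $(m/H)^H\le n_H\le4^m$. We have $L\ge\sqrt{\log K}\ge2^{(J-1)/2}$, while $192\cdot16^m\le3072\cdot2^{0.4J}$. So \eqref{eq:budget} holds for large $K$, and Theorem \ref{thm:main} gives the lower bound. The upper bound follows from Theorem \ref{thm:upper} and
\[
2^H\binom{J+H}{H}\le\Big(\frac{2e(J+H)}{H}\Big)^H\le\Big(\frac{6J}{H}\Big)^H.\qedhere
\]
\end{proof}

For the other two corollaries, we first show that if $m\ge2$ and $192\,m4^m\le L$, then
\begin{equation}\label{eq:general}
N^\star(C)\ge\frac{dH}{96}\min\Big\{\Big(\frac{H}{2m}\Big)^{m-1},\ \frac{L}{192\,m4^m}\Big\}.
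\end{equation}
Choose the largest $H_0\le\lceil H/2\rceil$ that satisfies \eqref{eq:budget}. One exists, because $H_0=1$ gives $n_H=m$. If $H_0=\lceil H/2\rceil$, then $n_H\ge(H/(2m))^{m-1}$. Otherwise $n_H\ge L/(192\,m4^m)$, because increasing $H_0$ by one multiplies $n_H$ by at most $m$. At least $H/2$ layers have $n_h=n_H$, so Theorem \ref{thm:main} gives \eqref{eq:general}.

\begin{proof}[Proof of Corollary \ref{cor:long}]
Use \eqref{eq:general} with $m=1+\lceil1/\epsilon\rceil$. Since $H^{m-1}\ge\log K\ge L$, the bound is $\Omega_\epsilon(dHL)$. If $C\ge c_2(D\log K)^2$, then $C\le Y\le C^2$, and Proposition \ref{prop:doubling} with $\rho=C$ gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transition}]
If $H=o(J)$, then Corollary \ref{cor:short} applies and $(6J/H)^H=2^{o(J)}$. Now let $H/J\to\infty$. We have $L=(\log K)^{1-o(1)}$. Fix $\epsilon\in(0,1/4)$, and use \eqref{eq:general} with $m=\lfloor\epsilon J\rfloor$. The first term in the minimum eventually exceeds $L$, so $N^\star(C)\ge H(\log K)^{1-2\epsilon-o(1)}$. Since $\epsilon$ is arbitrary, this gives the lower bound. Proposition \ref{prop:doubling} with $\rho=2$ gives $N^\star(C)=O(H\log K)$.
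\end{proof}

\section{Proof for Section \ref{sec:rand}}
\begin{proof}[Proof of the lower bound]
Use the same MDPs. Draw independent seeds $\xi_1,\dots,\xi_K$ in advance, so that episode $k$ executes a deterministic policy $\pi_k[\xi_k]$. Ranks and guesses refer to these deterministic policies, and $N_i$ counts changes of distribution. Let $E_i$ be the event that $\tau_i\le K$, episode $\tau_i$ has rank exactly $i$, and $N_i=0$.

Run the simulation of Lemma \ref{lem:key} with $\nu=0$, and add all the seeds to the record. Step 3 is unchanged, because a trajectory is determined before its rewards are drawn. In the true process, $\sigma=\tau_{i-1}$ whenever the latter is finite. So $E_i$ implies that $x$ is the guess of $\pi_\sigma[\xi_k]$ for some $k\le K$. This event is determined by the record.

The simulated run is independent of $x$, and the policies $\pi_{k'}[\xi_k]$ with $k,k'\le K$ make at most $K^2$ guesses. Since $q_h\ge L+1$, we have $|\mathcal X_p|\ge Y^{4(L+1)}=Y^4K^4$. Hence $\P(E_i)\le Y^{-4}+Y^{-14}$. As in the proof of Theorem \ref{thm:main}, downward induction gives $N_i\ge1$ for every $i$, with probability at least $0.99$.
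\end{proof}

\begin{proof}[Proof of the upper bound]
Replace each batch by one deployment of the uniform mixture of its policies. Continue until each component has been drawn $B_i$ times, and use the first $B_i$ episodes of each. The concentration argument is unchanged. The expected length of the batch is at most $d^2B_i$, so the expected regret is at most $(d^2T+1)R_0+1$, which was bounded above. There are at most $T$ switches.
\end{proof}

\section{Assisting technical lemmas}
\begin{lemma}[Barycentric spanner; \citealp{awerbuch}]\label{lem:spanner}
Every finite set $X\subset\R^d$ has a subset of at most $d$ vectors such that each element of $X$ is a linear combination of them with coefficients in $[-1,1]$.
\end{lemma}

\begin{lemma}[Theorem 1 and Lemmas 11 and 12 of \citealp{abbasi}]\label{lem:linear}
Let $x_1,\dots,x_K\in\R^d$ be a predictable sequence with $\|x_k\|\le1$. Let $\Sigma_k=I+\sum_{l<k}x_lx_l^\top$, and write $\|x\|_A^2=x^\top Ax$.
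\begin{enumerate}
\item If $(\eta_k)$ is a conditionally $R$-sub-Gaussian martingale difference sequence, then with probability at least $1-\delta$, for all $k\le K$,
\[
\Big\|\sum_{l<k}x_l\eta_l\Big\|_{\Sigma_k^{-1}}^2\le R^2\big(d\ln(1+K)+2\ln(1/\delta)\big).
\]
\item If $l\le k$, then $\|x\|_{\Sigma_l^{-1}}^2\le\|x\|_{\Sigma_k^{-1}}^2\det\Sigma_k/\det\Sigma_l$ for every $x$.
\item $\sum_{k\le K}\|x_k\|_{\Sigma_k^{-1}}^2\le2d\ln(1+K)$.
\end{enumerate}
\end{lemma}

\end{document}
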